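# A Short Proof that Effective Self-Reference and Optimality for Learning are Independent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Case, Jain and Stephan showed that the difficulty of finding witnesses for Kleene's Recursion Theorem in a numbering is independent of the optimality of that numbering for learning. They also showed that, for finite, explanatory and vacillatory convergence, the two properties together imply the matching form of acceptability. This paper gives a shorter and more elementary proof of these results at full strength. The seven separating numberings all come from one construction, whose only parameter is a $\Pi_2$ set of programs. The proof uses neither Kolmogorov complexity nor the Operator Recursion Theorem, and it assumes no result from learning theory.

**Keywords.** Inductive inference, Kleene's Recursion Theorem, immune sets, optimal numberings.

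## 1 Introduction

Kleene's Recursion Theorem (KRT) provides, for each algorithmic task, a program which performs that task on its own index [Kle38]. In an acceptable numbering such a program can be computed from the task. Riccardi [Ric81] showed that this property does not imply acceptability. Moelius [Moe09] studied numberings in which the program can be found only in the limit, or cannot be found although it exists. Jain and Stephan [JS10] graded numberings in another way, by asking whether they serve as hypothesis spaces for every learnable class.

Case, Jain and Stephan [CJS] proved that these two scales are independent and complementary. Complementarity has a short proof. Independence takes most of their paper and rests on seven separately analysed numberings. Their analysis uses Kolmogorov complexity with and without an oracle, the Operator Recursion Theorem, a set hypersimple relative to the halting problem, a separation theorem of Case and Smith, and a procedure which turns behaviourally correct searches for fixed points into vacillatory ones.

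The proof below replaces these tools by three observations.

- One can start from a numbering with self-reference built in and cut every program outside a set $G$ down to a finite function. Finding fixed points and translating programs then both reduce to finding elements of $G$.
- If $G$ contains all programs which diverge at $0$, then a method for finding fixed points also finds programs for the constant functions. One lower bound therefore refutes effective KRT, optimality and acceptability together.
- The graph of the settling time of $K'$ defeats even behaviourally correct searches. This one set gives three of the seven numberings, including both in which KRT holds ineffectively.

Several ingredients are retained from [CJS]. These are the cutting of programs, the built-in self-reference of their Lemma 20, the range condition of their Theorem 13, the closure under slices of their Theorem 15, the role of a simple set in their Theorem 24, the shifted tasks of their Theorem 26, and the constant functions as a test class. The proof of complementarity is theirs, slightly shortened. Classical ingredients are credited where they occur.

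## 2 Definitions and Overview

Only textbook recursion theory is assumed [Rog67, Soa87]. A *numbering* is a uniformly partial recursive list of all unary partial recursive functions. Fix an acceptable numbering $\varphi$ in which $\varphi_0$ is the empty function. Let $K$ be the halting problem, $K'$ its jump and $W_j^X$ the $j$-th $X$-r.e. set. Cantor's pairing function satisfies $\langle 0,0\rangle=0$ and $\langle x,y\rangle\ge\max\{x,y\}$. The $i$-th *slice* of a partial function $\alpha$ is $\alpha^{[i]}=\lambda x.\,\alpha(\langle i,x\rangle)$.

A set $G$ is $\Pi_2$ iff its complement is $K$-r.e. Equivalently, there is a recursive predicate $R_G$ such that $i\in G$ iff $R_G(i,s)$ holds for infinitely many $s$. Finite unions of $\Pi_2$ sets are $\Pi_2$. The maximum of a bounded recursive sequence, and the limit of a convergent one, can be computed uniformly with oracle $K$.

Throughout, $I$ ranges over $\mathsf{Fin},\mathsf{Ex},\mathsf{Vac},\mathsf{Bc}$.

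**Definition 1.** A sequence over $\mathbb N\cup\{?\}$ $\mathsf{Bc}$-*converges into* $X\subseteq\mathbb N$ iff its terms lie in $X$ from some point on. Such a sequence

- $\mathsf{Vac}$-converges into $X$ iff it has finite range;
- $\mathsf{Ex}$-converges into $X$ iff it is eventually constant;
- $\mathsf{Fin}$-converges into $X$ iff it has the form $?,\dots,?,a,a,a,\dots$

A recursive function $f$ *$I$-solves* a sequence of sets $(X_n)$ iff, for each $n$, the sequence $f(n,0),f(n,1),\dots$ $I$-converges into $X_n$.

Each criterion in the list $\mathsf{Fin},\mathsf{Ex},\mathsf{Vac},\mathsf{Bc}$ implies the next.

A *text* for $\alpha$ is an infinite sequence listing exactly the pairs $\langle x,\alpha(x)\rangle$, possibly with repetitions and pause symbols $\#$. A *learner* is a recursive map from finite initial segments of texts to $\mathbb N\cup\{?\}$. For a numbering $\psi$, the sets of *indices* and *fixed points* of $\alpha$ are
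$$\mathrm{Ind}_\psi(\alpha)=\{i:\psi_i=\alpha\},\qquad \mathrm{Fix}_\psi(\alpha)=\{i:\psi_i=\alpha^{[i]}\}.$$

**Definition 2 (see [CJS, JS10, Moe09]).** Let $\psi$ be a numbering.

(a) A learner *$I_\psi$-learns* a class iff, on each text for each $\alpha$ in the class, its conjectures $I$-converge into $\mathrm{Ind}_\psi(\alpha)$.

(b) $\psi$ is *optimal for $I$* iff every $I_\varphi$-learnable class is $I_\psi$-learnable. It is *effectively optimal for $I$* iff from a program for a learner $M$ one can compute a program for a learner which $I_\psi$-learns every class that $M$ $I_\varphi$-learns.

(c) $\psi$ *satisfies KRT* iff $\mathrm{Fix}_\psi(\psi_p)\neq\emptyset$ for all $p$. It is an *$I\mathsf{Krt}$-numbering* iff $(\mathrm{Fix}_\psi(\psi_p))_p$ is $I$-solvable.

(d) $\psi$ is *$I$-acceptable* iff $(\mathrm{Ind}_\psi(\varphi_e))_e$ is $I$-solvable. It is *$\mathsf{Ex}_1$-acceptable* iff there is an $\mathsf{Ex}$-solution with values in $\mathbb N$ which changes its value at most once for each $e$.

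Allowing the symbol $?$ in (c) and (d) changes nothing: for $\mathsf{Fin}$ one waits for the first number, and otherwise one replaces $?$ by $0$. In particular, $\mathsf{Fin}$-acceptable means acceptable.

**Main Theorem (Case, Jain and Stephan).** *For $I\in\{\mathsf{Fin},\mathsf{Ex},\mathsf{Vac}\}$, every $I\mathsf{Krt}$-numbering which is optimal for $I$ is $I$-acceptable. Furthermore, each row of the following table is realised by a numbering. A star marks effective optimality.*

| Self-reference | Optimal for | Not optimal for | Acceptability | Theorem here | Theorem in [CJS] |
|---|---|---|---|---|---|
| KRT fails | Fin, Ex\*, Vac\*, Bc\* | | Ex₁ | 10 | 13 |
| FinKrt | | all four | not Bc | 12 | 15 |
| ExKrt, not FinKrt | Ex\*, Vac\* | Fin, Bc | Ex | 15(a) | 19 |
| VacKrt, not ExKrt | Vac\* | Fin, Ex, Bc | Vac | 15(b) | 21 |
| BcKrt, not VacKrt | Bc\* | Fin, Ex, Vac | Bc | 16 | 24 |
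| KRT, not BcKrt | | all four | not Bc | 17 | 25 |
| KRT, not BcKrt | Fin, Ex\*, Vac\*, Bc\* | | Ex₁ | 18 | 26 |

Optimality for $\mathsf{Fin}$ in the last row is a small addition to the original statement.

Section 3 proves the first assertion, which is Theorem 9 of [CJS], and sets up the construction. Sections 4, 5 and 6 treat the numberings in which KRT fails, holds effectively and holds ineffectively.

## 3 Relating Fixed Points, Translations and Learning

**Lemma 3.** *Let $I\ne\mathsf{Bc}$. Suppose that $f$ $I$-solves $(Y_a)$ and that $(a_s)$ $I$-converges into $\{a:Y_a\subseteq Y\}$. Then $(f(a_s,s))_s$ $I$-converges into $Y$, where $f(?,s)={?}$. In particular, every $I$-acceptable numbering is effectively optimal for $I$.*

**Proof.** Only finitely many numbers $a$ occur among the $a_s$. So the new sequence has finite range, and $f(a_s,s)\in Y_{a_s}\subseteq Y$ for all large $s$. For $\mathsf{Ex}$ and $\mathsf{Fin}$, it follows a single sequence $f(a,\cdot)$ once $a_s$ has settled; for $\mathsf{Fin}$, it equals $?$ until then. For the last assertion, let $f$ be the translation and replace a learner $M$ by $\sigma\mapsto f(M(\sigma),|\sigma|)$. □ (**Lemma 3**)

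**Theorem 4.** *For $I\ne\mathsf{Bc}$, every $I\mathsf{Krt}$-numbering $\psi$ which is optimal for $I$ is $I$-acceptable.*

**Proof.** Let $\gamma_e(0)=e$, and let $\gamma_e(\langle i,x\rangle)=\varphi_e(x)$ whenever $\langle i,x\rangle>0$. The value at $0$ reveals $e$, so the class of all $\gamma_e$ is $\mathsf{Fin}_\varphi$-learnable and hence $I_\psi$-learnable. Run an $I_\psi$-learner on a text for $\gamma_e$ computed from $e$, and pass its conjectures to the $I\mathsf{Krt}$-solution. By Lemma 3, this $I$-solves $(\mathrm{Fix}_\psi(\gamma_e))_e$.

Every nonzero fixed point of $\gamma_e$ is an index of $\varphi_e$. The number $0$ can be a fixed point only if $e=\psi_0(0)$. For this one $e$, if it exists, output a fixed $\psi$-index of $\varphi_e$ instead. □ (**Theorem 4**)

The construction starts from
$$\theta_{\langle e,k\rangle}=\varphi_e^{[\langle e,k\rangle]}.$$
Thus every member of *column $e$*, the set $\{\langle e,k\rangle:k\in\mathbb N\}$, is a fixed point of $\varphi_e$ in $\theta$. Choose a recursive $c$ with $\varphi_{c(e)}(\langle i,x\rangle)=\varphi_e(x)$ and put $\mathrm{pad}(e,k)=\langle c(e),k\rangle$. Then
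$$\theta_{\mathrm{pad}(e,k)}=\varphi_e\quad\text{and}\quad\mathrm{pad}(e,k)\ge k.$$
By convention, $\mathrm{pad}(?,k)={?}$.

**Definition 5.** For a $\Pi_2$ set $G$, let
$$\psi^G_i(x)=\begin{cases}\theta_i(x),&\text{if }(\exists s>x)\,R_G(i,s);\\ \uparrow,&\text{otherwise.}\end{cases}$$
Let $G_e$ be the part of $G$ in column $e$. Let $U$ be the co-r.e. set $\{i:\theta_i(0)\uparrow\}$.

The following property will be used without further mention:
$$\psi^G_i=\theta_i\ \text{ for } i\in G,\qquad \psi^G_i\text{ is a finite subfunction of }\theta_i\ \text{ for } i\notin G.$$

**Lemma 6.** *Let $G$ be a $\Pi_2$ set which meets every column. Then $\psi^G$ is a numbering which satisfies KRT. If $(G_e)$ is $I$-solvable, then $\psi^G$ is an $I$-acceptable $I\mathsf{Krt}$-numbering.*

**Proof.** Take a recursive $g$ with $\varphi_{g(p)}=\psi^G_p$. In $\psi^G$, every element of $G_{c(e)}$ is an index of $\varphi_e$, and every element of $G_{g(p)}$ is a fixed point of $\psi_p^G$. □ (**Lemma 6**)

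**Lemma 7.** *Let $\psi$ be a numbering for which the sequence of sets $C_n=\mathrm{Ind}_\psi(\lambda x.n)$ is not $I$-solvable.*

(a) *$\psi$ is neither $I$-acceptable nor optimal for $I$.*

(b) *If $\psi=\psi^G$ with $G\supseteq U$, then $\psi$ is not an $I\mathsf{Krt}$-numbering.*

**Proof.** (a) A translation, applied to $\varphi$-indices of the constant functions, would $I$-solve $(C_n)$. So would an $I_\psi$-learner for the constant functions, run on the texts $\langle0,n\rangle,\langle1,n\rangle,\dots$ Yet the class of constant functions is $\mathsf{Fin}_\varphi$-learnable.

(b) Let $\beta_n$ be undefined at $0$ and equal to $n$ elsewhere. All its $\theta$-indices lie in $U$, so a $\psi$-index of $\beta_n$ can be computed from $n$. The number $0$ is not a fixed point of $\beta_n$, since $\psi_0\subseteq\varphi_0^{[0]}$ is empty and $\beta_n^{[0]}$ is not. Every other slice of $\beta_n$ is $\lambda x.n$. Hence $\mathrm{Fix}_\psi(\beta_n)\subseteq C_n$, and an $I\mathsf{Krt}$-solution would $I$-solve $(C_n)$. □ (**Lemma 7**)

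**Definition 8.** A set $Z$ is *$I$-thin* iff no sequence $(X_n)_{n\in\mathbb N}$ of pairwise disjoint subsets of $Z$ is $I$-solvable.

In a numbering $\psi^{U\cup Z}$, the sets $C_n$ are pairwise disjoint subsets of $Z$. So both parts of Lemma 7 apply to it whenever $Z$ is $I$-thin.

## 4 When Fixed Points are Missing

Let $L$ be the r.e. set $\{i:\theta_i\text{ takes some value smaller than } i\}$.

**Lemma 9.** *For every $\Pi_2$ set $G\supseteq U\cup L$, $\psi^G$ is an $\mathsf{Ex}_1$-acceptable numbering which is optimal for $\mathsf{Fin}$ and effectively optimal for $\mathsf{Ex}$, $\mathsf{Vac}$ and $\mathsf{Bc}$.*

**Proof.** While reading a text for $\alpha$, keep $k=0$ until the first pair $\langle x,y\rangle$ appears, and keep $k=y+1$ from then on. For the final value of $k$ and every $\varphi$-index $e$ of $\alpha$, the number $\mathrm{pad}(e,k)$ lies in $U$ if $\alpha$ is empty and in $L$ otherwise. It is therefore a $\psi^G$-index of $\alpha$.

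To translate $e$, read a text for $\varphi_e$ computed from $e$ and output the current $\mathrm{pad}(e,k)$. This changes at most once. To convert a learner, replace each conjecture $e$ by the current $\mathrm{pad}(e,k)$. This preserves $\mathsf{Ex}$-, $\mathsf{Vac}$- and $\mathsf{Bc}$-convergence.

For $\mathsf{Fin}$, do the same but output $?$ until the first pair appears. This works for every class which omits the empty function. A $\mathsf{Fin}$-learner for the empty function commits itself on some sequence $\#\cdots\#$, which begins a text for every function. It thus learns no other function, and a constant learner can replace it. □ (**Lemma 9**)

**Theorem 10.** *The numbering $\psi^{U\cup L}$ has all the properties in Lemma 9 and does not satisfy KRT.*

**Proof.** A fixed point $i$ of the identity function would compute $\lambda x.\langle i,x\rangle$. This function is total and has no value below $i$. So $i\notin U\cup L$, and $i$ computes a finite function, a contradiction. □ (**Theorem 10**)

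## 5 When Fixed Points can be Found

Fix a $K$-recursive enumeration $(K'_s)$ of $K'$. Its settling time is the usual least modulus [Soa87],
$$m(n)=\min\{s:K'_s\cap[0,n]=K'\cap[0,n]\}.$$
The function $m$ is nondecreasing, and the relation $m(n)>k$ is $K$-r.e. No $K$-recursive function bounds $m$ from above, since otherwise $K'\le_T K$. Let
$$H=\{\langle n,m(n)\rangle:n\in\mathbb N\}.$$

**Lemma 11.** *$H$ is a $\mathsf{Bc}$-thin $\Pi_2$ set which meets every column.*

**Proof.** Being a graph, $H$ meets every column. One has $m(n)\ne k$ iff either $m(n)>k$, or $k>0$ and no $x\le n$ enters $K'$ at stage $k$. So the complement of $H$ is $K$-r.e.

The set $H$ has no infinite r.e. subset, since searching such a subset for a pair $\langle e,m(e)\rangle$ with $e\ge n$ would give a recursive bound on $m(n)$.

Suppose that $f:\mathbb N^2\to\mathbb N$ $\mathsf{Bc}$-solves a sequence of pairwise disjoint subsets of $H$. The range of each $f(j,\cdot)$ is r.e. and has only finitely many elements outside $H$, so it is finite. Hence
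$$F(n)=\max\{f(j,s):j\le n,\ s\in\mathbb N\}$$
is total and $K$-recursive. By disjointness, $F(n)$ bounds $n+1$ different elements of $H$. One of these is $\langle e,m(e)\rangle$ with $e\ge n$. Thus $F(n)\ge m(n)$ for all $n$, a contradiction. □ (**Lemma 11**)

**Theorem 12.** *Some $\mathsf{FinKrt}$-numbering is not $\mathsf{Bc}$-acceptable and is optimal for none of the four criteria.*

**Proof.** By Lemma 6, $\psi^H$ is a numbering. Extend it to the numbering $\chi$ given by
$$\chi_{\langle p,0\rangle}=\psi^H_p,\qquad \chi_{\langle p,j+1\rangle}=\chi_{\langle p,j\rangle}^{[\langle p,j+1\rangle]}.$$
The map $\langle p,j\rangle\mapsto\langle p,j+1\rangle$ computes fixed points in $\chi$.

Let $X_n=\{p:(\exists j)\ \chi_{\langle p,j\rangle}=\lambda x.n\}$. Slices of finite functions are finite, so $X_n\subseteq H$. Slices of a constant function equal that function, so the $X_n$ are pairwise disjoint. Taking first coordinates would turn a $\mathsf{Bc}$-solution of $(\mathrm{Ind}_\chi(\lambda x.n))_n$ into one of $(X_n)$, which Lemma 11 excludes. Now apply Lemma 7(a). □ (**Theorem 12**)

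The next two numberings use Post's construction of a simple set [Pos44]. Let $X$ be $\emptyset$ or $K$, and start with the triangle $\{\langle e,k\rangle:k\le e\}$. For each $j$, delete the first pair $\langle e,k\rangle$ with $e>j$ enumerated into $W_j^X$, if there is one. Let $P^X$ be what remains. Its complement is $X$-r.e., so $P^X$ is $\Pi_2$.

**Lemma 13.** *$P^X$ meets every column and has no infinite $X$-r.e. subset. Furthermore:*

(a) *$P^\emptyset$ is $\mathsf{Fin}$-thin and $(P^\emptyset_e)$ is $\mathsf{Ex}$-solvable;*

(b) *$P^K$ is $\mathsf{Ex}$-thin and $(P^K_e)$ is $\mathsf{Vac}$-solvable.*

**Proof.** Column $e$ starts with $e+1$ elements and loses at most $e$. If $W_j^X$ is an infinite subset of the triangle, then it contains a pair with $e>j$, so one of its elements is deleted.

(a) A $\mathsf{Fin}$-solution for pairwise disjoint subsets would give a one-one recursive function into $P^\emptyset$, and hence an infinite r.e. subset. To solve column $e$, output at stage $s$ its least element not yet deleted.

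(b) The limits of an $\mathsf{Ex}$-solution for pairwise disjoint subsets would form an infinite $K$-r.e. subset of $P^K$. To solve column $e$, go through $s=0,1,2,\dots$ and output in turn each $\langle e,k\rangle$ with $k\le e$ and $R_{P^K}(\langle e,k\rangle,s)$. This produces an infinite sequence with finite range, in which each non-member of $P^K$ occurs only finitely often. □ (**Lemma 13**)

The following lemma adapts the classical example of the sets $K\cup\{n\}$ (see [OSW86]) and the locking argument of Blum and Blum [BB75].

**Lemma 14.** *If $Z$ has no infinite r.e. subset, then a numbering $\psi=\psi^{U\cup Z}$ is not optimal for $\mathsf{Bc}$.*

**Proof.** Let $E=K\cup\{0\}$ and let $\kappa_n$ be the zero function restricted to $E\cup\{n\}$. The class of all $\kappa_n$ is $\mathsf{Bc}_\varphi$-learnable: conjecture the zero function restricted to the union of $E$ and the arguments seen so far. Suppose that $M$ $\mathsf{Bc}_\psi$-learns this class, and read $?$ as $0$. Call an initial segment of a text for $\kappa_n$ an *$n$-segment*.

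There are a $0$-segment $\sigma$ and a bound $b$ such that $M(\tau)\le b$ for all $0$-segments $\tau$ extending $\sigma$. Otherwise, alternately appending the next pair of $\kappa_0$ and searching for an extension with a larger conjecture would build a recursive text for $\kappa_0$ on which $M$ is unbounded. Almost all of these conjectures would be $\psi$-indices of $\kappa_0$. Such indices lie in $Z$, because $\kappa_0$ is infinite and defined at $0$. So $Z$ would have an infinite r.e. subset.

Now the r.e. set
$$V=\{n:M(\tau)>b\text{ for some $n$-segment }\tau\text{ extending }\sigma\}$$
is disjoint from $E$, as $\kappa_n=\kappa_0$ for $n\in E$. The functions $\kappa_n$ with $n\notin E$ are pairwise distinct, so almost all of them have no $\psi$-index at most $b$. Each is learnt from a text beginning with $\sigma$, so almost all $n\notin E$ lie in $V$. This makes the complement of $E$ r.e., a contradiction. □ (**Lemma 14**)

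**Theorem 15.** (a) *$\psi^{U\cup P^\emptyset}$ is an $\mathsf{Ex}$-acceptable $\mathsf{ExKrt}$-numbering but not a $\mathsf{FinKrt}$-numbering. It is effectively optimal for $\mathsf{Ex}$ and $\mathsf{Vac}$, and not optimal for $\mathsf{Fin}$ or $\mathsf{Bc}$.*

(b) *$\psi^{U\cup P^K}$ is a $\mathsf{Vac}$-acceptable $\mathsf{VacKrt}$-numbering but not an $\mathsf{ExKrt}$-numbering. It is effectively optimal for $\mathsf{Vac}$, and not optimal for $\mathsf{Fin}$, $\mathsf{Ex}$ or $\mathsf{Bc}$.*

**Proof.** The column solutions in Lemma 13 give the positive assertions, by Lemmas 6 and 3. Lemma 14 excludes optimality for $\mathsf{Bc}$. Thinness gives the other negative assertions, by Lemma 7. □ (**Theorem 15**)

**Theorem 16.** *There is a $\mathsf{Bc}$-acceptable numbering which is*

(a) *a $\mathsf{BcKrt}$-numbering;*

(b) *effectively optimal for $\mathsf{Bc}$;*

(c) *not a $\mathsf{VacKrt}$-numbering and not optimal for $\mathsf{Fin}$, $\mathsf{Ex}$ or $\mathsf{Vac}$.*

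**Proof.** Write $P=P^\emptyset$ and take $\psi^B$, where
$$B=\{i:(\forall n\in P)\,[\theta_i(0)=n\ \Rightarrow\ m(n)\le i]\}.$$
The set $B$ contains $U$, and its complement is $K$-r.e.

(a) Given $e$, search for a $k$ such that $\theta_{\langle e,k\rangle}(0)$ converges to an element of the r.e. set $\mathbb N-P$. At stage $s$, output $\langle e,s\rangle$ if the search is still running. Once it succeeds, always output the pair $\langle e,k\rangle$ found, which lies in $B$.

If the search never succeeds, then the defined values $\theta_{\langle e,k\rangle}(0)$ form an r.e. subset of $P$. This subset is finite, so $m$ is bounded on it, and $\langle e,s\rangle\in B$ for all large $s$. Hence $(B_e)$ is $\mathsf{Bc}$-solvable. By Lemma 6, $\psi^B$ is a $\mathsf{Bc}$-acceptable $\mathsf{BcKrt}$-numbering.

(b) All sufficiently large $\theta$-indices of any fixed function lie in $B$. So it suffices to replace a learner $M$ by $\sigma\mapsto\mathrm{pad}(M(\sigma),|\sigma|)$.

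(c) Suppose that $f:\mathbb N^2\to\mathbb N$ $\mathsf{Vac}$-solves $(C_n)$. Given $n$, use $K$ to find some $n'\ge n$ in the infinite co-r.e. set $P$ and to compute $\max_s f(n',s)$. This number bounds a $\psi^B$-index of $\lambda x.n'$, so it is at least $m(n')\ge m(n)$. But $m$ has no $K$-recursive bound. Thus $(C_n)$ is not $\mathsf{Vac}$-solvable, and Lemma 7 applies. □ (**Theorem 16**)

## 6 When Fixed Points Exist but cannot be Found

The last two numberings need only unions of sets already defined.

**Theorem 17.** *The numbering $\psi^{U\cup H}$ satisfies KRT. It is not a $\mathsf{BcKrt}$-numbering, is not $\mathsf{Bc}$-acceptable and is optimal for none of the four criteria.*

**Proof.** By Lemma 11, $H$ meets every column and is $\mathsf{Bc}$-thin. Apply Lemmas 6 and 7. □ (**Theorem 17**)

**Theorem 18.** *The numbering $\psi=\psi^{U\cup L\cup H}$ satisfies KRT but is not a $\mathsf{BcKrt}$-numbering. It is $\mathsf{Ex}_1$-acceptable, optimal for $\mathsf{Fin}$ and effectively optimal for $\mathsf{Ex}$, $\mathsf{Vac}$ and $\mathsf{Bc}$.*

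**Proof.** Lemmas 6 and 9 give the positive assertions. Let $\alpha_n=\lambda x.\,x+n$. From $n$ one can compute a $\varphi$-index $e$ of $\alpha_n$, and hence the $\psi$-index $\mathrm{pad}(e,n+1)\in L$. So a $\mathsf{BcKrt}$-solution would $\mathsf{Bc}$-solve $(\mathrm{Fix}_\psi(\alpha_n))_n$.

A fixed point $i$ of $\alpha_n$ computes $\lambda x.\,\langle i,x\rangle+n$. This function is total and has no value below $i$, so $i\notin U\cup L$ and therefore $i\in H$. Also, $i$ determines $n=\psi_i(0)-\langle i,0\rangle$. Thus the sets $\mathrm{Fix}_\psi(\alpha_n)$ are pairwise disjoint subsets of $H$. By Lemma 11, their sequence is not $\mathsf{Bc}$-solvable. □ (**Theorem 18**)

Together with Theorems 4, 10, 12 and 15–17, this proves the Main Theorem.

## 7 Conclusion

In this construction, learning and self-reference are supplied by different sets of programs. The set $U\cup L$ suffices for all four learning criteria but contains no fixed point of the identity. The set $H$ contains a fixed point of every task but is too thin for learning even the constant functions. Theorems 10, 17 and 18 keep the first supply, the second, or both. The remaining numberings vary how hard it is to locate the retained programs.
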